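\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Sing}{Sing}

\begin{document}

\title{The free boundary in a dynamic model of congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how a congested network empties when its users choose both their routes and their departure times. In heavy traffic, the dynamic Beckmann problem of Chang-Lara and Zapeta-Tzul on a lattice converges to a continuous problem with a unique solution. For every strongly convex potential of quadratic growth, each origin releases its population at a constant rate until a moving front reaches it. Our main result is that, in any dimension and at every time, this front is a $C^{1,\alpha}$ hypersurface outside a singular set of Caffarelli type. For very degenerate potentials such as $|m|+|m|^2/2$, this holds in an open set of full measure. Finally, we solve the quadratic model exactly: the front is a Hele-Shaw flow in the time variable $t^2/2$, and the transport ends at time $\sqrt{2\operatorname{osc}\phi}$, where $\phi$ is the potential of the static problem.
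\end{abstract}
\subjclass{35R35, 90B20, 49Q22, 76D27}
\keywords{Wardrop equilibria, Beckmann problem, free boundary regularity, Hele-Shaw flow}

\maketitle

\section{Introduction}

We consider a population with density $\mu$ that has to reach destinations with density $\nu$. Each agent decides when to leave and which route to take. Agents pay for the time they wait and for the congestion they meet, and they leave the game on arrival. Chang-Lara and Zapeta-Tzul \cite{CZ} formulated this game on a finite graph, and obtained its efficient Wardrop equilibria from a \textit{dynamic Beckmann problem}. They proved that the flow stops after a bounded number of steps \cite[Theorem 4.9]{CZ}, so that the equations have a free boundary. For one road, and for two crossing roads, they found that the equations are discrete obstacle problems.

In those examples the free boundary is the instant at which a road falls out of use. On a spatially extended network it is a moving front, which separates the places that have emptied from those where agents are still waiting. The purpose of this article is to find the law of this front and to establish its regularity.

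We work with the continuous problem
\begin{equation}\label{eq:intro}
\begin{gathered}
\text{minimize }\ \int_0^\infty\!\!\int \big(\rho+H(m)\big)\,dx\,dt\quad\text{subject to}\\
\rho\geq0,\qquad \partial_t\rho+\dv m\leq 0,\qquad \rho|_{t=0}=\mu,\qquad \int_0^\infty\dv m\,dt=\mu-\nu .
\end{gathered}
\end{equation}
Here $\rho$ is the density of agents who have not yet arrived, $m$ is their flux, and $H$ is the congestion potential. The constraints are those proposed in \cite[Section 1.1]{CZ}. Theorem \ref{thm:limit} shows that \eqref{eq:intro} is the limit of the discrete model on large lattices with many agents per node. The lattice costs may include interactions between crossing roads.

Our first result, Theorem \ref{thm:structure}, says that the time profile of the solution does not depend on $H$. There is a bounded function $\tau(x)$, the \textit{evacuation time}, such that
\begin{equation}\label{eq:introlaw}
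\rho(x,t)=\mu(x)\Big(1-\frac{t}{\tau(x)}\Big)_+ .
\end{equation}
Thus every origin starts releasing agents at time zero and keeps a constant rate until it is empty. Destinations fill up in the same way. The proof uses a locality property of very degenerate elliptic operators, Lemma \ref{lem:local}, which requires no Sobolev regularity of the flux.

The main result is Theorem \ref{thm:fb}. If $\mu$ is H\"older continuous and $H$ is smooth and uniformly convex with bounded Hessian, then inside $\{\mu>0\}$ every front $\partial\{\tau<t\}$ is a $C^{1,\alpha}$ hypersurface, except at points where the occupied region has density zero. These singular points lie locally on a $C^1$ hypersurface. For potentials with a positive cost on empty roads, such as $H(m)=|m|+|m|^2/2$, the same holds in an open set of full measure that does not depend on $t$. In both cases almost every origin is a regular point of the front that reaches it (Corollary \ref{cor:ae}).

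The difficulty is that agents anticipate the future. At a fixed time the multiplier solves a nonlinear obstacle problem, but the obstacle is unknown and the right-hand side is $\mu/\tau$. The usual theory asks for a continuous right-hand side, and $\tau$ can jump even where $\mu$ is constant (Section \ref{sec:example}). We therefore integrate the obstacle problems over all earlier times. By \eqref{eq:introlaw}, this produces a factor $\tau$ that cancels the unknown denominator. The nonlinearity leaves an error, which is of lower order at the front because all the earlier multipliers have the same gradient there.

For $H(m)=|m|^2/2$ there is no error, and the model can be solved exactly. Theorem \ref{thm:exact} identifies the front with a Hele-Shaw flow. It also shows that the transport ends at the time
\[
T^*=\sqrt{2\osc\phi},\qquad\text{where}\quad -\Delta\phi=\mu-\nu .
\]

We work on the torus, with strongly convex potentials of quadratic growth. In particular we do not treat the non-convex interactions explored numerically in \cite[Section 5.2]{CZ}. The lattice limit concerns densities and fluxes, and we do not claim convergence of the discrete fronts as sets.

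\subsection{Related work}

The static continuous theory was developed by Carlier, Jimenez and Santambrogio \cite{CJS} and by Brasco, Carlier and Santambrogio \cite{BCS}. Baillon and Carlier \cite{BC} derived it from lattices. The continuity of the static flux is studied in \cite{CF}. The trade-off between departure time and flow congestion on one road goes back to Henderson \cite{He}. Ghoussoub, Kim and Palmer \cite{GKP} study transport with free end times and no congestion, and Mazanti and Santambrogio \cite{MS} study a minimal-time mean field game. For first order mean field games, where congestion is charged on the density, free boundaries in one dimension are analyzed in \cite{CMP,Mu}. We know of no earlier result on the fronts of \eqref{eq:intro}.

Integration in time turns the Hele-Shaw flow into an obstacle problem \cite{EJ}, and our change of unknown is a variant of this Baiocchi transform. The version of the flow with two fronts, and its description by a double obstacle problem, are due to Briani, Chambolle, Novaga and Orlandi \cite{BCNO}. What we add in the quadratic case is that the equilibrium problem \eqref{eq:intro}, which is of second order in time, reduces to this first order flow. Obstacle problems whose right-hand side contains the hitting time also occur in tumor growth, see \cite{CKM} and its references. There the hitting time is shown to be continuous.

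The alternative between regular and singular points is due to Caffarelli \cite{Ca}. The last step of our proof, given in the appendix, uses the methods of Weiss \cite{We} and Monneau \cite{Mo} with an error term. Closely related perturbation arguments appear in \cite{Mo2,FGS}.

For the $p$-Laplacian and for operators with bounded ellipticity ratio, locality follows from the Sobolev regularity of the flux \cite{Lo,GM}. Our proof uses instead the Jacobian estimate of the Alexandrov--Bakelman--Pucci method, in a form similar to that of \cite{Cab}. In the lattice limit we borrow the temporally repeated flows of Ford and Fulkerson \cite{FF} and the two-stage routing of Valiant \cite{Va}.

\section{Preliminaries}

\textbf{Throughout the article, $\mu$ and $\nu$ are bounded probability densities on $\T^d=\R^d/\mathbb Z^d$ with $\mu\nu=0$, and $f:=\mu-\nu$.} Integrals without a domain are taken over $\T^d$, or over $\T^d\times[0,\infty)$. We write $u(t)$ for $u(\cdot,t)$.

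\subsection{The potential}

We assume that $H\colon\R^d\to[0,\infty)$ satisfies, for some $\lambda,\Lambda>0$,
\begin{equation}\label{eq:H}
H(m)-\tfrac\lambda2|m|^2\ \text{ is convex},\qquad H(m)\leq\Lambda(|m|+|m|^2).
\end{equation}
The basic examples, with $\beta\geq0$ and $0\leq\gamma<1$, are
\begin{equation}\label{eq:examples}
\tfrac12|m|^2+\beta|m|\qquad\text{and}\qquad \tfrac12|m|^2+\beta(|m_1|+|m_2|)+\gamma|m_1||m_2| .
\end{equation}
The second one describes a planar grid of roads that interact at their crossings.

Let $F:=H^*$ be the Legendre transform and let $A:=\nabla F$. Then $F\geq0$, $F(0)=0$, $A(0)=0$, and
\begin{gather}
c|\xi|^2-C\leq F(\xi)\leq A(\xi)\cdot\xi,\label{eq:growth}\\
(A(\xi)-A(\xi'))\cdot(\xi-\xi')\geq\lambda|A(\xi)-A(\xi')|^2,\label{eq:coco}\\
H(m)+F(\xi)\geq m\cdot\xi+\tfrac\lambda2|m-A(\xi)|^2,\label{eq:young}
\end{gather}
with equality in \eqref{eq:young} when $m=A(\xi)$. In particular $A$ is Lipschitz. When $\beta>0$ it vanishes on an open set, so the operator $\dv A(\nabla v)$ is very degenerate.

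We will use De Giorgi's theorem in the following form \cite[Chapters 6 and 7]{Gi}. It only requires \eqref{eq:growth} and the bound $|A(\xi)|\leq C(1+|\xi|)$.

\begin{lemma}[De Giorgi]\label{lem:DG}
Let $\e\in[0,1]$ and $g\in L^\infty(\T^d)$. If $v\in H^1(\T^d)$ solves $\dv A(\nabla v)=g+\e v$, then $\|v\|_{H^1}+\|v\|_{C^\alpha}\leq C$. The constants $\alpha>0$ and $C$ depend only on $d,\lambda,\Lambda$ and on upper bounds for $\|g\|_\infty$ and $|\int v|$.
\end{lemma}

\subsection{The continuous problem}

The following definition gives a precise meaning to \eqref{eq:intro}. The measure $\sigma$ records the places and times of arrival.

\begin{definition}[Admissible pairs]
Let $\rho$ be a finite non-negative measure and $m$ a square integrable vector field, both compactly supported in $\T^d\times[0,\infty)$. The pair $(\rho,m)$ is admissible if there is a compactly supported measure $\sigma\geq0$, with spatial marginal $\nu$, such that
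\begin{equation}\label{eq:adm}
\int\partial_t\psi\,d\rho+\iint m\cdot\nabla\psi=\int\psi\,d\sigma-\int\psi(0)\mu
\end{equation}
for every smooth $\psi$. Its cost is $\cB(\rho,m):=\int d\rho+\iint H(m)$.
\end{definition}

\subsection{Locality of the divergence}

Two vector fields with bounded divergence that agree on a measurable set need not have the same divergence there. We now show that they do if both satisfy the constitutive relation $m=A(\nabla v)$.

\begin{lemma}[Locality]\label{lem:local}
For $i\in\{1,2\}$ let $v_i\in H^1(\T^d)$ and $m_i=A(\nabla v_i)$, and assume that $\kappa_i:=\dv m_i$ is bounded. Then $\kappa_1=\kappa_2$ almost everywhere in $\{m_1=m_2\}$.
\end{lemma}

The idea is to read the divergence from the change of volume under $x\mapsto x-sm(x)$. The next lemma provides a right inverse for this map.

\begin{lemma}\label{lem:inverse}
Let $v\in H^1(\T^d)$ and $m=A(\nabla v)$, and assume that $\kappa:=\dv m$ is bounded. For every $s>0$ there is a Borel map $X\colon\T^d\to\T^d$ such that
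\[
X_\#dy\leq e^{-s\kappa}dx\qquad\text{and}\qquad X(y)-s\,m(X(y))=y\ \text{ for a.e. }y .
\]
\end{lemma}

\begin{proof}
Let $F_j$ be the mollification of $F$ at scale $1/j$, plus $|\xi|^2/(2j)$. Let $\kappa_j$ be the mollification of $\kappa$ at the same scale. The uniformly elliptic equation $\dv\nabla F_j(\nabla v_j)=\kappa_j$ has a smooth solution with zero mean. The bounds of Lemma \ref{lem:DG} are uniform in $j$. Hence $v_j$ is bounded in $H^1$ and, along a subsequence, converges uniformly to some $\bar v$.

Set $m_j:=\nabla F_j(\nabla v_j)$. Since $|\nabla F_j(\xi)-A(\xi)|\leq C(1+|\xi|)/j$, we get from \eqref{eq:coco} that
\[
\lambda\|A(\nabla v_j)-m\|_2^2\leq\int(m_j-m)\cdot\nabla(v_j-v)+o(1)=-\int(\kappa_j-\kappa)(v_j-v)+o(1).
\]
Therefore $m_j\to m$ in $L^2$.

The functions $H_j:=F_j^*$ converge locally uniformly to $H$ and are bounded below by $c|m|^2-C$. Choose, measurably in $y$, a point $X_j(y)\in\R^d$ that maximizes
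\[
x\mapsto v_j(x)-sH_j\big((x-y)/s\big).
\]
The distance $|X_j(y)-y|$ is uniformly bounded. Let $Y_j:=\mathrm{id}-sm_j$ and $a_j:=D^2F_j(\nabla v_j)$. At $x=X_j(y)$, the optimality conditions are $Y_j(x)=y$ and $sD^2v_j\leq a_j^{-1}$. Wherever the latter holds, $DY_j=I-sa_jD^2v_j$ is similar to a non-negative symmetric matrix with trace $d-s\kappa_j$. Thus $0\leq\det DY_j\leq e^{-s\kappa_j}$ at these points. The area formula on $\T^d$ gives $(X_j)_\#dy\leq e^{-s\kappa_j}dx$.

Every limit point of $X_j(y)$ is a maximizer in
\[
Q(y):=\max_x\big\{\bar v(x)-sH((x-y)/s)\big\}.
\]
The function $Q$ is Lipschitz. If it is differentiable at $y$, then any maximizer $x$ satisfies $\nabla Q(y)\in\partial H((x-y)/s)$, that is, $x=y+sA(\nabla Q(y))$. Hence $X_j$ converges a.e.\ to a map $X$, and $X_\#dy\leq e^{-s\kappa}dx$.

All these push-forwards have uniformly bounded densities. Approximating $m$ in $L^2$ by continuous fields, we deduce that $m_j\circ X_j\to m\circ X$ in $L^2$. We can then pass to the limit in $Y_j\circ X_j=\mathrm{id}$.
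\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Fix a small $s>0$. Let $X_i$ be the map of Lemma \ref{lem:inverse} for $m_i$, let $\varrho_i$ be the density of $(X_i)_\#dy$, and let $Y_i:=\mathrm{id}-sm_i$. Then $Y_i$ pushes $\varrho_i\,dx$ to $dy$, and $X_i\circ Y_i=\mathrm{id}$ a.e.\ in $\{\varrho_i>0\}$.

Let $S:=\{m_1=m_2\}$, and let $E$ be a Borel subset of $S\cap\{\varrho_1\varrho_2>0\}$. For a.e.\ $x\in E$ we have $X_2(Y_1(x))=x$, so
\[
\int_E\varrho_1\leq\int\one_E(X_2\circ Y_1)\varrho_1=\int\one_E(X_2)\,dy=\int_E\varrho_2 .
\]
By symmetry, $\varrho_1=\varrho_2$ a.e.\ in $S\cap\{\varrho_1\varrho_2>0\}$.

The function $e^{-s\kappa_i}-\varrho_i$ is non-negative. Its integral is $O(s^2)$, because $\int\varrho_i=1$ and $\int\kappa_i=0$. In particular $|\{\varrho_i=0\}|=O(s^2)$. It follows that $\int_S|e^{-s\kappa_1}-e^{-s\kappa_2}|=O(s^2)$. We divide by $s$ and let $s\to0$.
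\end{proof}

\section{The continuous Beckmann problem}

The next theorem solves \eqref{eq:intro} and introduces the objects used in the rest of the article.

\begin{theorem}[Constant rate law]\label{thm:structure}
The functional $\cB$ has a unique minimizer $(\rho,m)$ among admissible pairs. There is a function $\tau$ on $\{f\neq0\}$, positive almost everywhere, such that for every $t>0$
\begin{equation}\label{eq:law}
\dv m(t)=\frac f\tau\,\one_{\{\tau\geq t\}},\qquad \rho(t)=\mu\Big(1-\frac t\tau\Big)_+ .
\end{equation}
The final time $T^*:=\operatorname{ess\,sup}\tau$ is smaller than a constant $T=T(d,\lambda,\Lambda,\|f\|_\infty)$, and $m(t)=0$ for $t>T^*$.

Moreover, there is a continuous multiplier $u$, with $u(t)$ bounded in $H^1(\T^d)$, such that $0\leq\partial_tu\leq1$, $m(t)=A(\nabla u(t))$, and
\begin{equation}\label{eq:tau}
\tau(x)=\begin{cases}
\max\{t\in[0,T]\ |\ u(x,t)=u(x,0)+t\}&\text{if }\mu(x)>0,\\
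\max\{t\in[0,T]\ |\ u(x,t)=u(x,0)\}&\text{if }\nu(x)>0.
\end{cases}
\end{equation}
\end{theorem}

The right-hand sides in \eqref{eq:law} are zero where $f=0$. We will write
\[
\varphi:=u(0),\qquad \kappa(t):=\dv m(t),\qquad k:=f/\tau,
\]
and we always use the pointwise representative of $\tau$ given by \eqref{eq:tau}.

\begin{proof}
By Lemma \ref{lem:DG} there is $C_0$ such that $\osc v\leq C_0$ whenever $|\dv A(\nabla v)|\leq\|f\|_\infty$. We set $T:=2C_0+2$.

\textbf{Step 1: A dual problem in discrete time.} Let $\delta=T/J\leq1$, $t_j=j\delta$, and $\cE(v):=\int F(\nabla v)+\frac\delta2v^2$. The functional
\[
(u_0,\dots,u_J)\mapsto\delta\sum_j\cE(u_j)+\int\mu\max_j(u_j-t_j)-\int\nu\min_ju_j
\]
is convex, continuous and coercive on $H^1(\T^d)^{J+1}$, so it has a minimizer. Set $\kappa_j:=\dv A(\nabla u_j)-\delta u_j$. Since $\mu\nu=0$, the optimality conditions say that
\[
\delta\sum_j\kappa_j^+=\mu,\qquad \delta\sum_j\kappa_j^-=\nu .
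\]
They also say that, for a.e.\ $x$, we have $\kappa_j(x)>0$ only if $j$ maximizes $u_j(x)-t_j$, and $\kappa_j(x)<0$ only if $j$ minimizes $u_j(x)$. In particular each $\kappa_j$ is bounded and each $u_j$ is continuous.

\textbf{Step 2: Estimates.} Let $y:=u_{j+1}-u_j$ and $G:=A(\nabla u_{j+1})-A(\nabla u_j)$. Then
\[
\dv G=\kappa_{j+1}-\kappa_j+\delta y,\qquad G\cdot\nabla y\geq0 .
\]
In $\{y>\delta\}$ the index $j$ is not a maximizer and $j+1$ is not a minimizer. Hence $\kappa_j\leq0\leq\kappa_{j+1}$ and $\dv G>0$ there. Testing with $(y-\delta)_+$ shows that this set is null. In the same way $\dv G<0$ in $\{y<0\}$, so this set is also null. Thus $0\leq y\leq\delta$, and both extrema are attained at $j=0$. Consequently
\begin{equation}\label{eq:compl}
\kappa_j^+(u_0+t_j-u_j)=0,\qquad\kappa_j^-(u_j-u_0)=0 .
\end{equation}

If $\kappa_{j+1}>0$ then $y=\delta$, and if $\kappa_{j+1}<0$ then $y=0$. On these level sets $G=0$ a.e., so $\dv G=0$ a.e.\ there by Lemma \ref{lem:local}. In both cases we get $|\kappa_{j+1}|\leq|\kappa_j|$. It follows that $|\kappa_j|\leq|f|/t_{j+1}$.

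Integrating the equations and adding them gives $\sum_j\int u_j=0$, whence $|\int u_j|\leq T$. By convexity,
\[
\cE(u_j)-\cE(u_{j+1})\leq\int\kappa_j(u_{j+1}-u_j)\leq\delta\int\kappa_j^+ .
\]
Therefore $\cE(u_j)\leq1+\cE(u_J)$. By Lemma \ref{lem:DG}, the $u_j$ are bounded in $H^1$ independently of $j$ and $\delta$. They are also uniformly H\"older continuous as long as $t_j$ stays away from zero.

\textbf{Step 3: The limit.} Define $u^\delta(t):=u_j$ and $\kappa^\delta(t):=\kappa_j$ for $t\in[t_j,t_{j+1})$. Along a sequence $\delta\to0$, the functions $u^\delta$ converge uniformly on $\T^d\times[0,T]$ to a continuous $u$ with $0\leq\partial_tu\leq1$. The convergence is also weak in $H^1$ for each $t$. Let $m(t):=A(\nabla u(t))$. At any time $t>0$, \eqref{eq:coco} gives
\[
\lambda\|A(\nabla u^\delta)-m\|_2^2\leq-\int(\kappa^\delta+\delta u^\delta)(u^\delta-u)-\int m\cdot\nabla(u^\delta-u)\to0 .
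\]
Hence $\kappa^\delta(t)\to\kappa(t):=\dv m(t)$ weakly-$*$ in $L^\infty$. The limit has the sign of $f$ and satisfies
\[
|\kappa(t)|\leq\frac{|f|}t,\qquad\Big|\int_s^T\kappa\,dt\Big|\leq|f|\ \text{ for }s>0,\qquad\dv\int_0^Tm\,dt=f .
\]

Define $\tau$ by \eqref{eq:tau}. Passing to the limit in \eqref{eq:compl} shows that $\kappa(t)=0$ a.e.\ in $\{\tau<t\}$. For $0<s<t$, the function $u(t)-u(s)$ takes only the values $0$ and $t-s$ in $\{\tau\geq t\}$. So $m(s)=m(t)$ a.e.\ in this set, and Lemma \ref{lem:local} gives $\kappa(s)=\kappa(t)$ a.e.\ there. This means that $\kappa(t)=k\one_{\{\tau\geq t\}}$ for a single function $k$. Then $\int_s^T\kappa\,dt=k(\tau-s)_+$, and letting $s\to0$ yields $k\tau=f$. We have proved that $\tau>0$ a.e., together with the first identity in \eqref{eq:law}.

\textbf{Step 4: Extinction.} For $t\geq1$ we have $\osc u(t)\leq C_0$. If $\kappa(t)\not\equiv0$, it takes both signs, because its mean is zero. Then $u(t)-u(1)$ takes both values $0$ and $t-1$, so $t-1\leq2C_0$. This proves $T^*<T$. For $t>T^*$ we have $\int A(\nabla u(t))\cdot\nabla u(t)=0$. By \eqref{eq:growth} and \eqref{eq:coco}, $F(\nabla u(t))=0$ and $m(t)=0$. We extend $u$ by $u(T)$ for $t>T$ and by $\varphi$ for $t<0$.

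\textbf{Step 5: Optimality.} Let $\rho(t):=\int_t^\infty\kappa^+ds=\mu(1-t/\tau)_+$. The pair $(\rho,m)$ is admissible, with $\sigma=\kappa^-dx\,dt$. Since $\kappa u=\kappa\varphi+t\kappa^+$,
\[
\iint \big(H(m)+F(\nabla u)\big)=-\iint\kappa u=-\int f\varphi-\iint\rho .
\]
Let $(\rho',m')$ be any admissible pair. If $\partial_t\psi\geq0$, then \eqref{eq:adm} implies
\begin{equation}\label{eq:ineq}
\int\partial_t\psi\,d\rho'+\iint m'\cdot\nabla\psi\geq-\int f\psi(0).
\end{equation}
Taking for $\psi$ the mollifications of $u$, we get $\int d\rho'+\iint m'\cdot\nabla u\geq-\int f\varphi$. By \eqref{eq:young},
\[
\cB(\rho',m')\geq\cB(\rho,m)+\tfrac\lambda2\|m'-m\|_2^2 .
\]
So $(\rho,m)$ is a minimizer, and any other minimizer has $m'=m$. In that case \eqref{eq:ineq} says that $\rho'\geq f(1-t/\tau)_+$. Since also $\rho'\geq0$, we have $\rho'\geq\rho$, and equality of the costs forces $\rho'=\rho$.
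\end{proof}

\begin{corollary}\label{cor:cont}
The map $t\mapsto m(t)\in L^2$ is right-continuous on $[0,\infty)$, and every level set of $\tau$ is null.
\end{corollary}

\begin{proof}
For $0\leq s<t$, we use \eqref{eq:coco} and the monotonicity of $|\kappa|$ to get
\[
\lambda\|m(t)-m(s)\|_2^2\leq\int_s^t\|\kappa(r)\|_1dr-\int m(s)\cdot\nabla(u(t)-u(s)).
\]
As $t\downarrow s$ we have $u(t)\rightharpoonup u(s)$ in $H^1$, so both terms tend to zero. For $s>0$, taking divergences gives $k\one_{\{\tau>s\}}=k\one_{\{\tau\geq s\}}$ a.e.
\end{proof}

\section{From the lattice to the continuum}

\subsection{The discrete problem}

Let $h=1/n$. Consider the graph with nodes $h\mathbb Z^d/\mathbb Z^d$, roads $(x,x\pm he_j)$, and waiting edges $(x,x)$. The cell of a node $x$ is $x+[0,h)^d$. For a density $g$, we write $g_n(x)$ for its integral over this cell.

We recall the dynamic long-term problem of \cite[Section 4.1]{CZ}. For each edge $(x,y)$ and each $l\in\{1,\dots,J\}$, the extended graph has an edge $(x,y,l)$ from $(x,l-1)$ to $(y,l)$. The divergence of an edge flow is its outflow minus its inflow. A flow $i\geq0$ is feasible if
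\[
\dv i(\cdot,0)=\mu_n,\qquad\dv i(\cdot,l)\leq0\ \text{ for }l\geq1,\qquad\sum_{l\geq1}\dv i(\cdot,l)=-\nu_n .
\]
Fix a time step $\delta$. On the cell of $x$, and for times in $((l-1)\delta,l\delta]$, define
\[
\rho_n:=\frac{i(x,x,l)}{h^d},\qquad(a_n)_j:=\frac{i(x,x+he_j,l)}{h^{d-1}\delta},\qquad(b_n)_j:=\frac{i(x,x-he_j,l)}{h^{d-1}\delta},
\]
and let $m_n:=a_n-b_n$. These functions are zero after time $J\delta$. The discrete potential is
\[
\cB_n(i):=\iint\big(\rho_n+\mathsf H(a_n,b_n)\big).
\]
Here $\mathsf H\in C^1(\R^{2d}_{\geq0})$ is non-decreasing in each variable, and $c|v|^2\leq\mathsf H(v)\leq C(|v|+|v|^2)$. We assume that
\[
H(m):=\mathsf H(m^+,m^-)
\]
satisfies \eqref{eq:H}, where positive and negative parts are taken in each coordinate. For instance, adding the crossing term $\gamma(a_1+b_1)(a_2+b_2)$ to the potential of affine road costs gives the second example in \eqref{eq:examples}. Minimizers of $\cB_n$ yield efficient Wardrop equilibria, by \cite[Theorem 2.10 and Section 3]{CZ}.

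\begin{theorem}[Heavy traffic limit]\label{thm:limit}
Let $n\to\infty$, with $\delta/h\to0$ and $J\delta\to T'\in(T^*,\infty)$. Then $\min\cB_n\to\min\cB$. For any choice of minimizers, $m_n\to m$ strongly in $L^2$ and $\rho_n\to\rho$ weakly as measures.
\end{theorem}

To interpret the scaling, suppose that waiting costs $1$ per step, that a road used by $i$ agents costs $i$, and that there are on average $K$ agents per node. Up to a constant factor, the potential is then $\cB_n$ with $\mathsf H(v)=|v|^2/2$ and $\delta=h/\sqrt K$. So $\delta/h\to0$ means that $K\to\infty$, at any rate.

\subsection{Convergence}

Agents need one step to cross a road. To build discrete competitors we must therefore control the length of their paths.

\begin{lemma}[Short paths]\label{lem:paths}
Let $\bar m\in L^2(\T^d)$ satisfy $\dv\bar m=\bar\mu-\bar\nu$, with $\bar\mu,\bar\nu\geq0$ bounded. Given $\e>0$, there is an integer $D$ with the following property. For all large $n$ there is a measure $q$ on paths made of at most $Dn$ roads, with initial and final marginals $\bar\mu_n$ and $\bar\nu_n$, whose edge flow $h^{d-1}(a,b)$, counted with multiplicity, satisfies
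\[
\int\mathsf H(a,b)\leq\int H(\bar m)+\e .
\]
\end{lemma}

\begin{proof}
Let $\tilde m,\tilde\mu,\tilde\nu$ be mollifications of $\bar m,\bar\mu,\bar\nu$. Assign the flux of $\tilde m$ through each face to the road that crosses the face in the direction of that flux. This edge flow has divergence $\tilde\mu_n-\tilde\nu_n$. After division by $h^{d-1}$ it converges uniformly to $(\tilde m^+,\tilde m^-)$. The path decomposition of a flow \cite[Section 3.1]{CZ} gives a measure on paths with marginals $\tilde\mu_n,\tilde\nu_n$ whose edge flow is no larger. The common part of the marginals is carried by trivial paths.

The integral of the path length is at most $Cn$, with $C$ independent of the mollification. Discard the paths longer than $Dn$. Multiply the weight of each remaining path from $x$ to $y$ by
\[
\min\{1,\bar\mu_n(x)/\tilde\mu_n(x)\}\,\min\{1,\bar\nu_n(y)/\tilde\nu_n(y)\}.
\]
The marginals are now below $\bar\mu_n$ and $\bar\nu_n$. The missing parts have uniformly bounded densities $\mu'$ and $\nu'$, constant on cells, with the same mass
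\[
\theta\leq C/D+\|\tilde\mu-\bar\mu\|_1+\|\tilde\nu-\bar\nu\|_1 .
\]

Couple $\mu'$ and $\nu'$ in any way, and send each agent through an independent, uniformly distributed node. On each of the two legs, adjust the coordinates in the order $1,\dots,d$, moving in the positive direction. These paths have at most $2dn$ roads.

The first leg uses the road $(y,y+he_j)$ only if the origin agrees with $y$ in the last $d-j$ coordinates and the intermediate node agrees with $y$ in the first $j-1$. The resulting flow is at most
\[
h^{d-1}\int\mu'(x_1,\dots,x_j,y_{j+1},\dots,y_d)\,dx_1\cdots dx_j .
\]
The second leg is similar. By Jensen's inequality, the additional normalized flow has $L^2$ norm at most $C(\|\mu'\|_2+\|\nu'\|_2)\leq C\sqrt\theta$. The functional $v\mapsto\int\mathsf H(v)$ is monotone and continuous in $L^2$. It therefore suffices to take a fine mollification and a large $D$.
\end{proof}

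\begin{proof}[Proof of Theorem \ref{thm:limit}]
We begin with the upper bound. Divide $[0,T^*]$ into intervals $I_1,\dots,I_L$ of length $s$. Apply Lemma \ref{lem:paths} to the averages of $m,\kappa^+,\kappa^-$ over $I_r$, obtaining measures $q_r$ with a common $D$. Let $S:=\lceil s/\delta\rceil$.

All agents wait during the first step. After that we run $L$ consecutive blocks of $S+Dn$ steps. At each of the first $S$ steps of block $r$ we release the paths $(s/S)q_r$, which are followed without stops. Agents wait at their origins until they are released. Each block lasts $s+o(1)$, because $n\delta\to0$. So this flow is feasible for large $n$.

At any step of block $r$, the flow on a road is at most $\delta$ times the edge flow of $q_r$. By Jensen's inequality, the congestion cost is at most $\iint H(m)+T^*\e+o(1)$. The agents of block $r$ wait at most $rs+o(1)$. Hence the waiting cost is at most
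\[
\iint(t+s)\kappa^++o(1)=\iint\rho+s+o(1).
\]
Since $s$ and $\e$ are arbitrary, $\limsup\min\cB_n\leq\cB(\rho,m)$.

Now take minimizers. Then $\rho_n$ is bounded in $L^1$, and $a_n,b_n$ are bounded in $L^2$. Let $\sigma_n$ be the measure with mass $-\dv i(x,l)$ at $(x,l\delta)$, for $l\geq1$. For smooth $\psi$, summation by parts and Taylor's formula give
\[
\int\psi\,d\sigma_n-\sum_x\psi(x,0)\mu_n(x)=\iint\big(\rho_n\partial_t\psi+m_n\cdot\nabla\psi\big)+O(h+\delta/h).
\]
So every weak limit $(\rho',m')$ is admissible. By monotonicity $\mathsf H(a_n,b_n)\geq H(m_n)$. Lower semicontinuity then gives $\cB(\rho',m')\leq\liminf\min\cB_n$ along the subsequence.

By Theorem \ref{thm:structure}, $(\rho',m')=(\rho,m)$. It follows that the minima converge and that $\iint H(m_n)\to\iint H(m)$. Together with weak convergence and the strong convexity of $H$, this implies $m_n\to m$ in $L^2$.
\end{proof}

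\section{The free boundary}

Let $U$ be an open set in which $\mu$ is positive and locally H\"older continuous. We study the fronts in $U$. The fronts among the destinations are covered by the same arguments, after replacing $u$ by $t-u$ and $H(m)$ by $H(-m)$, and exchanging $\mu$ and $\nu$.

Let $\cO\subseteq\R^d$ be the largest open set in which $H$ is of class $C^3$. By Corollary \ref{cor:cont}, the initial flux $m(0)=A(\nabla\varphi)$ is determined by the minimizer.

\begin{definition}[Elliptic region and fronts]
The elliptic region $\cR$ is the largest open subset of $U$ in which $m(0)$ has a continuous representative with values in $\cO$. The front at time $t>0$ is $\Gamma_t:=\cR\cap\partial\{\tau<t\}$.
\end{definition}

\begin{theorem}[Regularity of the front]\label{thm:fb}
For every $t>0$, the front $\Gamma_t$ is the disjoint union of two sets $\Reg_t$ and $\Sing_t$ with the following properties.
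\begin{enumerate}
\item Near each point of $\Reg_t$, the front is a $C^{1,\alpha}$ hypersurface for some $\alpha>0$, and $\{\tau<t\}$ is exactly one of its two sides.
\item At each point of $\Sing_t$, the set $\{\tau\geq t\}$ has density zero. The set $\Sing_t$ is closed in $\cR$ and is locally contained in a $C^1$ hypersurface.
\end{enumerate}
The region $\cR$ contains almost every point of $U\cap\{m(0)\in\cO\}$. Moreover:
\begin{enumerate}
\item[(a)] If $H\in C^3(\R^d)$ has bounded Hessian, then $\cR=U$.
\item[(b)] If $H\in C^3(\R^d\setminus\{0\})$, then $|U\setminus\cR|=0$.
\end{enumerate}
\end{theorem}

The first example in \eqref{eq:examples} falls under (a) if $\beta=0$ and under (b) if $\beta>0$. For the second example, $\cR$ contains almost every point of $U$ where both families of roads are initially in use. We make no assertion about the fronts in $U\setminus\cR$.

We may assume that $t\leq T$. The proof is written in terms of
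\[
z(t):=\varphi+t-u(t).
\]
At an origin, $z(x,t)$ is the extra cost of leaving at time $t$ instead of leaving at an optimal time. It is non-decreasing in $t$ and satisfies $0\leq z(t)\leq t$. In $U$ we have $\{z(t)>0\}=\{\tau<t\}$.

\subsection{Integrability of the release rate}

We first show that few origins empty quickly. This step uses no lower ellipticity bound.

\begin{lemma}\label{lem:Lp}
We have $\dv m(0)=k$ in $U$, and $k\in L^p_{\mathrm{loc}}(U)$ for every $p<\infty$.
\end{lemma}

\begin{proof}
As $t\downarrow0$, the function $\kappa(t)$ increases to $k$ in $U$, and $m(t)\to m(0)$ in $L^2$. Hence $k\in L^1_{\mathrm{loc}}(U)$ and $\dv m(0)=k$. The field $G:=m(0)-m(t)$ therefore satisfies, in $U$,
\begin{equation}\label{eq:G}
\dv G=k\one_{\{z(t)>0\}},\qquad G\cdot\nabla z(t)\geq\lambda|G|^2 .
\end{equation}

Fix a ball compactly contained in $U$, and write $z=z(t)$. Where $z>0$ we have $k\geq\mu/t\geq cz/t^2$. Test \eqref{eq:G} with $\zeta^2z$, for a cutoff $\zeta$ supported in the ball. By Young's inequality,
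\[
\frac1{t^2}\int z^2\zeta^2+\int|G|^2\zeta^2\leq C\int z^2|\nabla\zeta|^2 .
\]
Iterate this inequality over nested balls. On any smaller concentric ball we obtain $\|z\|_{L^2}+\|G\|_{L^2}\leq C_Nt^N$ for every $N$.

Now test \eqref{eq:G} with a cutoff and use $k\geq c/T$. This shows that $\{\tau<t\}$ has measure at most $C_Nt^N$ in any smaller ball. Thus $k=\mu/\tau$ belongs to every $L^p$ there.
\end{proof}

\subsection{The elliptic region}

The map $\nabla H$ is a diffeomorphism from $\cO$ onto an open set $\cO^*=A^{-1}(\cO)$. In $\cO^*$, the function $F$ is of class $C^3$ and $D^2F>0$. For every compact $K\subset\cO^*$,
\begin{equation}\label{eq:ell}
(A(\xi)-A(\xi_0))\cdot(\xi-\xi_0)\geq c_K|\xi-\xi_0|^2\qquad\text{for all }\xi_0\in K,\ \xi\in\R^d .
\end{equation}
Indeed, for a unit vector $e$, the function $s\mapsto(A(\xi_0+se)-A(\xi_0))\cdot e$ is non-decreasing. It is at least $cs$ for small $s$ because $D^2F>0$, and for large $s$ by \eqref{eq:growth} and convexity.

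Write $\eta=\xi-\xi_0\neq0$ and $G=A(\xi)-A(\xi_0)$. Then $G=a\eta$ for the symmetric matrix
\[
a=\frac{G\otimes G}{G\cdot\eta}+I-\frac{\eta\otimes\eta}{|\eta|^2}.
\]
Since $A$ is Lipschitz, \eqref{eq:ell} shows that the eigenvalues of $a$ lie between two positive constants. So the difference of two solutions satisfies a linear, uniformly elliptic equation as soon as one of the two has its gradient in $K$.

This observation leads to the following estimate, of a type that is standard in partial regularity theory. We prove it in the appendix. From now on $p:=4d$.

\begin{lemma}[Small excess]\label{lem:eps}
For each $\xi_0\in\cO^*$ there are $\e_0,C>0$ with the following property. Suppose that $v\in H^1(B_r)$ solves $\dv A(\nabla v)=g$, and that
\[
\e:=\Big(\fint_{B_r}|\nabla v-\xi_0|^2\Big)^{1/2}+r^{3/4}\|g\|_{L^p(B_r)}\leq\e_0 .
\]
Then $\sup_{B_{r/2}}|\nabla v-\xi_0|+r^{1/2}[\nabla v]_{C^{1/2}(B_{r/2})}\leq C\e$.
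\end{lemma}

\begin{lemma}\label{lem:R}
The assertions about $\cR$ in Theorem \ref{thm:fb} hold.
\end{lemma}

\begin{proof}
Let $x\in U$ be an $L^2$ Lebesgue point of $\nabla\varphi$ whose value lies in $\cO^*$. By Lemma \ref{lem:Lp}, we can apply Lemma \ref{lem:eps} to $\varphi$ in a small ball around $x$. Hence $x\in\cR$.

In case (a), the equation $\dv A(\nabla\varphi)=k$ is uniformly elliptic, and $k\in L^p_{\mathrm{loc}}$ with $p>d$. The De Giorgi--Nash theorem, applied to difference quotients, gives $\varphi\in C^1(U)$.

In case (b), apply Lemma \ref{lem:local} to $u(t)$ and the zero function. It shows that $m(t)\neq0$ a.e.\ in $U\cap\{\tau\geq t\}$. In that set $m(0)=m(t)$ a.e. Letting $t\to0$, we find that $m(0)\in\cO$ a.e.\ in $U$.
\end{proof}

The next lemma gives the usual growth estimates for an obstacle problem with measurable coefficients (compare \cite{BH}), together with a lower bound for $\tau$.

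\begin{lemma}\label{lem:quad}
Every point of $\cR$ has a neighborhood in which $\tau\geq\tau_0>0$. In that neighborhood, for all small $r$ and all $s\in(0,T]$,
\begin{equation}\label{eq:quad}
\sup_{B_r(x)}z(s)\geq cr^2\ \text{ if }z(x,s)>0,\qquad\sup_{B_r(x)}z(s)\leq Cr^2\ \text{ if }z(x,s)=0 .
\end{equation}
\end{lemma}

\begin{proof}
We work in a ball compactly contained in $\cR$, where $\nabla\varphi$ stays in a compact subset of $\cO^*$. By \eqref{eq:G} and \eqref{eq:ell}, the function $z=z(s)$ solves
\begin{equation}\label{eq:z}
\dv(a_s\nabla z)=k\one_{\{z>0\}},
\end{equation}
with measurable coefficients $a_s$ that are elliptic uniformly in $s$. In $\{z>0\}$ we have $k\geq\theta:=(\inf\mu)/s$, the infimum being taken over the ball.

We apply the local maximum principle for subsolutions, and then test \eqref{eq:z} with $\zeta^2z$. This gives
\[
\sup_{B_{r/4}(x)}z\leq C\fint_{B_{r/2}(x)}z\leq\frac C{\theta r^2}\Big(\sup_{B_r(x)}z\Big)^2 .
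\]
So $q(r):=\sup_{B_r(x)}z/(\theta r^2)$ satisfies $q(r/4)\leq Cq(r)^2$. If $q(r)\leq1/(2C)$, iteration gives $z(x)=0$. Hence $z(x)>0$ implies $\sup_{B_r(x)}z\geq cr^2/s$, which proves the first estimate.

Since $z\leq s$, the last inequality forces $s\geq cr$. Taking a fixed $r$ gives the lower bound for $\tau$. Consequently $k$ is locally bounded, and the second estimate is the Harnack inequality for \eqref{eq:z}.
\end{proof}

\subsection{Removing the evacuation time from the equation}

\begin{proof}[Proof of Theorem \ref{thm:fb}]
By Lemma \ref{lem:R}, it remains to prove (1) and (2) near a given point $x_0\in\Gamma_t$. Let $\xi_0:=\nabla\varphi(x_0)\in\cO^*$.

For every $s\leq t$ we have $z(x_0,s)=0$. By \eqref{eq:quad} and the Caccioppoli inequality, $\fint_{B_r(x_0)}|\nabla z(s)|^2\leq Cr^2$. Recall that $\nabla u(s)=\nabla\varphi-\nabla z(s)$, that $\nabla\varphi$ is continuous, and that $0\leq\kappa(s)\leq k\leq C$ near $x_0$. Therefore Lemma \ref{lem:eps} applies to all the functions $u(s)$, $0\leq s\leq t$, in one and the same small ball. They are bounded in $C^{1,1/2}$, and their gradients lie in a closed ball contained in $\cO^*$.

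Difference quotients give $u(s)\in W^{2,2}_{\mathrm{loc}}$ and
\begin{equation}\label{eq:nondiv}
D^2F(\nabla u(s)):D^2u(s)=\kappa(s).
\end{equation}
The coefficients are uniformly elliptic and uniformly H\"older continuous. By the Calder\'on--Zygmund theory \cite[Chapter 9]{GT}, the $u(s)$ are bounded in $W^{2,p}(B)$ for a smaller ball $B$ centered at $x_0$.

Now define
\[
Z:=\int_0^t\big(z(t)-z(s)\big)\,ds\in W^{2,p}(B).
\]
Since $z$ is non-decreasing in time and vanishes for $s\leq\tau_0$, we have $\tau_0z(t)\leq Z\leq tz(t)$. Hence $\{Z>0\}=\{\tau<t\}$ in $B$, and $Z$ satisfies both estimates in \eqref{eq:quad}. By the constant rate law,
\begin{equation}\label{eq:cancel}
\int_0^t\big(\kappa(s)-\kappa(t)\big)\,ds=k\tau\one_{\{\tau<t\}}=\mu\one_{\{Z>0\}} .
\end{equation}

Let $y\in\Gamma_t\cap B$. For every $s\leq t$, the function $z(s)\geq0$ vanishes at $y$, so $\nabla u(y,s)=\nabla\varphi(y)$. The coefficients in \eqref{eq:nondiv} therefore have the same value at $y$ for all these times. Freezing them gives
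\[
\big|D^2F(\nabla\varphi(y)):D^2u(x,s)-\kappa(x,s)\big|\leq C|x-y|^{1/2}|D^2u(x,s)| .
\]
Set $a_y:=D^2F(\nabla\varphi(y))/\mu(y)$, which is H\"older continuous in $y$. We use the identity $D^2Z=\int_0^t(D^2u(s)-D^2u(t))\,ds$, together with \eqref{eq:cancel} and Minkowski's inequality, to obtain
\[
\Big(\fint_{B_r(y)}\big|a_y:D^2Z-\one_{\{Z>0\}}\big|^p\Big)^{1/p}\leq Cr^{1/2-d/p}+C\osc_{B_r(y)}\mu\leq Cr^\alpha
\]
for some $\alpha>0$. Thus $Z$ solves the classical obstacle problem, up to an error that decays at every free boundary point. Lemma \ref{lem:obstacle} in the appendix gives (1) and (2).
\end{proof}

\begin{corollary}\label{cor:ae}
Almost every $x\in\cR$ belongs to $\Reg_{\tau(x)}$. In cases (a) and (b), this holds for almost every $x\in U$.
\end{corollary}

\begin{proof}
If $x\notin\Gamma_{\tau(x)}$, then $x$ is a local minimum point of $\tau$. A function has only countably many local minimum values. By Corollary \ref{cor:cont}, such points form a null set.

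If $x\in\Sing_{\tau(x)}$, then for some $j$ it belongs to the set $S_j$ of points that satisfy
\[
|\{\tau\geq\tau(x)\}\cap B_r(x)|\leq2^{-d-3}|B_r|\qquad\text{for all }r<1/j .
\]
Suppose that $|S_j|>0$. There is then a ball $B$ of radius $r/2$, with $r<1/j$, such that $|S_j\cap B|>|B|/2$. Choose $x\in S_j\cap B$ such that $\tau(x)$ is at most a median of $\tau$ on $S_j\cap B$. Then $|\{\tau\geq\tau(x)\}\cap B_r(x)|\geq|B|/4=2^{-d-2}|B_r|$, a contradiction.
\end{proof}

\section{Analysis of the quadratic potential}

\subsection{The Hele-Shaw flow}

Let $H(m)=|m|^2/2$, and let $\phi$ solve $-\Delta\phi=f$. The static Beckmann problem is solved by the flux $-\nabla\phi$. For $\ell>0$, let $w_\ell$ be a solution of the double obstacle problem
\begin{equation}\label{eq:double}
\min\Big\{\int\tfrac12|\nabla w|^2-fw\ \Big|\ 0\leq w\leq\ell\Big\}.
\end{equation}
Its gradient is unique, by strict convexity.

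\begin{theorem}[Exact solution]\label{thm:exact}
For every $t>0$,
\[
f\one_{\{\tau\geq t\}}=f+\Delta w_{t^2/2},\qquad m(t)=\int_t^\infty\big(\nabla w_{t^2/2}-\nabla w_{s^2/2}\big)\frac{ds}{s^2}.
\]
The transport ends at the time $T^*=\sqrt{2\osc\phi}$.
\end{theorem}

\begin{proof}
Let $W(t):=\int_0^t(u(t)-u(s))\,ds$, so that $0\leq W(t)\leq t^2/2$. By \eqref{eq:law},
\[
f+\Delta W(t)=f+t\kappa(t)-\int_0^t\kappa\,ds=f\one_{\{\tau\geq t\}} .
\]
By \eqref{eq:tau}, we have $W(t)=t^2/2$ where this function is positive, and $W(t)=0$ where it is negative. These are the optimality conditions for \eqref{eq:double} with $\ell=t^2/2$. Hence $\nabla W(t)=\nabla w_{t^2/2}$, which gives the first identity.

Let $\bar m(t):=\frac1t\int_0^tm\,ds$. Then $m=\bar m+\nabla W/t$ and $\partial_t\bar m=\nabla W/t^2$, while $\bar m(t)\to0$ as $t\to\infty$. This gives the second identity.

Finally, $f\one_{\{\tau\geq t\}}$ vanishes if and only if $w_{t^2/2}$ differs from $\phi$ by a constant. This happens exactly when $\osc\phi\leq t^2/2$.
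\end{proof}

In the time variable $\ell=t^2/2$, the function $P:=\partial_tu=\partial_\ell W$ satisfies
\[
\partial_\ell\big(f\one_{\{\tau\geq t\}}\big)=\Delta P .
\]
It equals $1$ at the origins that are still occupied, and $0$ at the destinations that are not yet full. Up to the normalization of the pressure and the boundary conditions, this is the weak Hele-Shaw flow of \cite[Section 3.3]{BCNO}. For smooth fronts it says that $P$ is harmonic between them and that they recede with speed $|\nabla P|/|f|$. So the fronts obey an autonomous evolution, although the flux at time $t$ depends on the whole future.

\subsection{A discontinuous evacuation time}\label{sec:example}

On the circle $[-\frac12,\frac12]$, let
\[
\mu=2\cdot\one_{\{1/8<|x|<3/8\}},\qquad\nu=\one_{\{|x|<1/8\}}+3\cdot\one_{\{|x|>3/8\}} .
\]
The function $\phi$ is even. With $x_*=3/16$, it increases by $3/256$ on $[0,x_*]$ and decreases by $15/256$ on $[x_*,\frac12]$. The optimality conditions for \eqref{eq:double} are satisfied by the even function with $w_\ell(x_*)=\ell$ and
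\[
w_\ell'=(\phi'-c_1)_+\ \text{ in }[0,x_*],\qquad w_\ell'=-(-\phi'-c_2)_+\ \text{ in }[x_*,\tfrac12].
\]
Here $c_1,c_2\geq0$ are the smallest constants for which the variation on each interval is at most $\ell$. By Theorem \ref{thm:exact}, the one-sided essential limits of $\tau$ at $x_*$ are $\sqrt6/16$ and $\sqrt{30}/16$.

In other words, one front stops at $x_*$ when the smaller destination is full. It stays there until the other front arrives. The release rate $\mu/\tau$ jumps at $x_*$, although $\mu$ is constant near that point.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:eps}]
Let $K\subset\cO^*$ be a closed ball centered at $\xi_0$. For $B_s(x)\subseteq B_r$ and $\xi\in K$, set
\[
e:=\Big(\fint_{B_s(x)}|\nabla v-\xi|^2\Big)^{1/2},\qquad b:=s^{3/4}\|g\|_{L^p(B_r)} .
\]
By \eqref{eq:ell}, the difference between $v$ and a linear function with slope $\xi$ solves a uniformly elliptic linear equation with right-hand side $g$. Meyers' estimate \cite[Chapter 6]{Gi} bounds the $L^{2+2\sigma}$ average of $|\nabla v-\xi|$ over $B_{s/2}(x)$ by $C(e+b)$, for some $\sigma\in(0,1)$. Since $A$ is globally Lipschitz and of class $C^2$ near $K$,
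\[
|A(\eta)-A(\xi)-D^2F(\xi)(\eta-\xi)|\leq C|\eta-\xi|^{1+\sigma}\qquad\text{for all }\eta\in\R^d.
\]

Let $\tilde v$ solve $D^2F(\xi):D^2\tilde v=0$ in $B_{s/2}(x)$, with the boundary values of $v$. By the energy estimate, the $L^2$ average of $|\nabla(v-\tilde v)|$ is at most $C((e+b)^{1+\sigma}+b)$. Put $\xi':=\nabla\tilde v(x)$. Interior estimates for $\tilde v$ give $|\xi'-\xi|\leq Ce$ and, for $\theta<1/4$,
\[
e':=\Big(\fint_{B_{\theta s}(x)}|\nabla v-\xi'|^2\Big)^{1/2}\leq C\theta e+C_\theta\big((e+b)^{1+\sigma}+b\big).
\]
Choose $\theta$ small and then $M$ large. If $e+Mb$ is small, we obtain $e'+M\theta^{3/4}b\leq\theta^{1/2}(e+Mb)$.

Start from $x\in B_{r/2}$, $s=r/2$ and $\xi=\xi_0$, and iterate. The slopes move by at most $C\e$ in total, so they remain in $K$. Campanato's characterization of H\"older continuity finishes the proof.
\end{proof}

For the last lemma we need two known facts about the Weiss energy
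\[
M(v):=\int_{B_1}\big(|\nabla v|^2+2v\big)-2\int_{\partial B_1}v^2 .
\]
The first is the classification of blow-ups \cite{Ca,We,PSU}. A non-zero, non-negative, $2$-homogeneous solution of $\Delta v=\one_{\{v>0\}}$ is either a half-space solution $\frac12(x\cdot e)_+^2$ with $|e|=1$, or a quadratic polynomial $P\geq0$ with $\Delta P=1$. The energies are $\omega$ and $2\omega$ respectively, where $\omega>0$ depends only on $d$.

The second is the epiperimetric inequality \cite[Theorem 1]{We}. There is $\vartheta\in(0,1)$ with the following property. If $V\geq0$ is $2$-homogeneous and sufficiently close in $H^1(B_1)$ to a half-space solution, then some $v\geq0$ with $v=V$ on $\partial B_1$ satisfies $M(v)-\omega\leq(1-\vartheta)(M(V)-\omega)$.

\begin{lemma}[Perturbed obstacle problem]\label{lem:obstacle}
Let $Z\geq0$ belong to $W^{2,p}(B)$ with $p>d$, and let $\Gamma:=B\cap\partial\{Z>0\}$. Let $a_y$ be a H\"older continuous field of positive definite symmetric matrices. Assume that, locally uniformly in $B$ and for small $r$, the function $Z$ satisfies both estimates in \eqref{eq:quad}, and
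\[
\Big(\fint_{B_r(y)}\big|a_y:D^2Z-\one_{\{Z>0\}}\big|^p\Big)^{1/p}\leq Cr^\alpha\qquad\text{for }y\in\Gamma .
\]
Then $\Gamma=\Reg\sqcup\Sing$. Near each point of $\Reg$, the set $\{Z>0\}$ is one side of a $C^{1,\alpha'}$ hypersurface, for some $\alpha'>0$. The set $\Sing$ is closed in $B$ and locally contained in a $C^1$ hypersurface, and $\{Z=0\}$ has density zero at each of its points.
\end{lemma}

\begin{proof}
For $y\in\Gamma$ let $Z_r(x):=r^{-2}Z(y+ra_y^{1/2}x)$. Then $\Delta Z_r=\one_{\{Z_r>0\}}+E_r$, where $\|E_r\|_{L^p(B_R)}\leq C_Rr^\alpha$ and $E_r=0$ a.e.\ in $\{Z_r=0\}$. By \eqref{eq:quad}, the $Z_r$ are locally bounded in $W^{2,p}$, and hence locally precompact in $C^1$. Their limits as $r\to0$, even with varying $y$, are non-zero solutions of $\Delta v=\one_{\{v>0\}}$.

\textbf{Step 1: Blow-ups.} Let $W_y(r):=M(Z_r)$ and $D(r):=\int_{\partial B_1}(x\cdot\nabla Z_r-2Z_r)^2$. We have $r\partial_rZ_r=x\cdot\nabla Z_r-2Z_r$, which vanishes in $\{Z_r=0\}$. Integrating by parts,
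\begin{equation}\label{eq:weiss}
rW_y'(r)=2D(r)-2\int_{B_1}E_r\,(x\cdot\nabla Z_r-2Z_r)\geq2D(r)-Cr^\alpha .
\end{equation}
So $W_y(0^+)$ exists, and all blow-ups are $2$-homogeneous. Let $\Reg$ and $\Sing$ be the sets where $W_y(0^+)$ equals $\omega$ and $2\omega$ respectively. By \eqref{eq:weiss}, the map $y\mapsto W_y(0^+)$ is upper semicontinuous. Hence $\Reg$ is open in $\Gamma$.

\textbf{Step 2: Regular points.} Let $y_0\in\Reg$. If $y_j\to y_0$ in $\Gamma$ and $r_j\to0$, then \eqref{eq:weiss} gives $W_{y_j}(Rr_j)\to\omega$ for every $R>0$. The limits of the corresponding rescalings are thus homogeneous with energy $\omega$. It follows that $Z_r$ is close in $C^1(\overline B_1)$ to a half-space solution, for all $y\in\Gamma$ near $y_0$ and all small $r$.

If $v\geq0$ and $v=Z_r$ on $\partial B_1$, the Poincar\'e inequality gives
\[
M(v)-M(Z_r)\geq\int_{B_1}|\nabla(v-Z_r)|^2-2\int_{B_1}|E_r||v-Z_r|\geq-Cr^{2\alpha}.
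\]
Let $V_r$ be the $2$-homogeneous extension of $Z_r|_{\partial B_1}$. Differentiating $W_y$ in polar coordinates gives
\[
rW_y'(r)=(d+2)\big(M(V_r)-W_y(r)\big)+D(r).
\]
Combining these two facts with the epiperimetric inequality, we find that $e(r):=W_y(r)-\omega$ satisfies
\[
re'(r)\geq\frac{(d+2)\vartheta}{1-\vartheta}\,e(r)-Cr^{2\alpha}.
\]
Hence $e(r)\leq Cr^{2\sigma}$ for some $\sigma\in(0,\alpha/2)$. By \eqref{eq:weiss}, $\int_0^rD(s)\,ds/s\leq Cr^{2\sigma}$.

We apply the Cauchy--Schwarz inequality on dyadic intervals. It shows that $Z_r$ converges in $L^2(\partial B_1)$ to a half-space solution, at the rate $r^\sigma$. Interpolation with the Lipschitz bound gives, for a smaller $\sigma$,
\[
\big|Z(x)-\tfrac12(n_y\cdot(x-y))_+^2\big|\leq C|x-y|^{2+\sigma},
\]
with $|n_y|$ bounded above and below. This estimate is uniform for $y\in\Gamma$ near $y_0$.

Comparing the expansions at $y$ and $y'$ on a ball of radius $|y-y'|^{1/2}$ shows that $n_y$ is H\"older continuous. The expansion also gives $Z(x)>0$ when $n_y\cdot(x-y)>C|x-y|^{1+\sigma/2}$. Together with the first estimate in \eqref{eq:quad}, it gives $Z(x)=0$ when $n_y\cdot(x-y)<-C|x-y|^{1+\sigma/2}$. So near $y_0$ the set $\Gamma$ is a graph with H\"older continuous normal $n_y/|n_y|$, and $\{Z>0\}$ is one of its sides.

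\textbf{Step 3: Singular points.} Let $y\in\Sing$, and let $P\geq0$ be a homogeneous quadratic polynomial with $\Delta P=1$. For $v:=Z_r-P$, integration by parts gives
\[
W_y(r)-2\omega=\int_{B_1}|\nabla v|^2-2\int_{\partial B_1}v^2 .
\]
Also, $v\Delta v=P\one_{\{Z_r=0\}}+E_rv$. Therefore
\begin{equation}\label{eq:monneau}
\frac r2\frac d{dr}\int_{\partial B_1}v^2=W_y(r)-2\omega+\int_{B_1}v\Delta v\geq-Cr^\alpha .
\end{equation}
Taking for $P$ a blow-up at $y$, we see that the blow-up $P_y$ is unique. In particular $\{Z=0\}$ has density zero at $y$.

Given $y_0\in\Sing$ and $\e>0$, choose $r$ such that $\int_{\partial B_1}(Z_r-P_{y_0})^2+Cr^\alpha<\e$ at $y_0$. The same inequality holds at all nearby points $y\in\Sing$. By \eqref{eq:monneau}, the integral remains below $\e$ at those points for all smaller radii. So $P_y$ is continuous on $\Sing$. By precompactness, $Z_r\to P_y$ in $C^1_{\mathrm{loc}}$, locally uniformly in $y\in\Sing$.

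Let $Q_y:=a_y^{-1/2}D^2P_y\,a_y^{-1/2}\neq0$. Since $\nabla Z=0$ on $\Gamma$, we obtain $Q_y(y'-y)=o(|y'-y|)$, locally uniformly for $y,y'\in\Sing$. Whitney's extension theorem provides, locally, a $C^1$ vector field that vanishes on $\Sing$ and has differential $Q_y$ there. The implicit function theorem, applied to one of its components, gives the required hypersurface.
\end{proof}

\end{document}
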